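# Recovering the beta diffusion tree from its feature allocation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The beta diffusion tree (Heaukulani, Knowles and Ghahramani, 2014) generates a binary matrix of objects and features, together with a hidden hierarchy over the features. We ask whether the matrix determines the hierarchy, and show that it does, node times included. Given $N$ objects, the optimal error in dating all common ancestors of the features of the first $m$ objects has order $\sqrt{\log(m+1)}/\log N$, uniformly over $m\le N^\gamma$ for any $\gamma<1$. This rate is attained by an explicit estimator that uses none of the model parameters. It cannot be improved even if the parameters, the undated tree and all diffusion locations are revealed, so the lower bound also applies to hierarchical factor analysis. We conclude by showing that, for fixed $m$, the optimal probability of misidentifying the topology has order $1/\log N$, as does the optimal error in estimating the rate of replication.

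## 1 Introduction

A latent feature model describes a collection of objects by a binary matrix, with one row per object and one column per feature. The *Indian buffet process* (Griffiths and Ghahramani, 2011) imposes no relationship between the columns. The *beta diffusion tree* of Heaukulani et al. (2014) places them at the leaves of a random tree, and in applications this tree is read as a finding about the data. For example, those authors display a tree over the latent development factors of 161 countries, in which the time at which two factors separate is the prior correlation of their loadings.

It is natural to ask how much of such a tree the matrix can reveal. The node times are a particular concern, because time in this model is an auxiliary index that is never observed. We show that the times can be recovered, and we find the optimal rate. The necessary information is carried by the many rare features that branch off near the features of interest.

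### 1.1 Beta diffusion trees, feature matrices, and node times

Fix positive parameters $\lambda_r,\lambda_s,\theta_r,\theta_s$, and put $a=\lambda_r\theta_r$ and $b=\lambda_s\theta_s$. Each object in turn sends a particle from the root during the time interval $[0,1]$. On a branch traversed by $i$ earlier particles, a particle *replicates* at rate $a/(\theta_r+i)$, sending a copy down a new *divergent* branch, and *stops* at rate $b/(\theta_s+i)$. At a node where $k$ of those particles replicated or stopped, it does likewise with probability $k/(\theta_r+i)$ or $k/(\theta_s+i)$, respectively. The first $N$ objects generate a tree $\mathcal T_N$, whose leaves at time $1$ are the features.

Heaukulani et al. (2014, Theorem 1 and its proof) show that $\mathcal T_N$ is exchangeable and that its density is the product of the following factors:

- $aB(k,\theta_r+n-k)$ for each node where $k$ of $n$ particles replicate;
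- $bB(k,\theta_s+n-k)$ for each node where $k$ of $n$ particles stop;
- $e^{-lR_n}$ for each branch of length $l$ carrying $n$ particles.

Here $B$ is the beta function and
$$R_n=\sum_{i=0}^{n-1}\Big(\frac a{\theta_r+i}+\frac b{\theta_s+i}\Big).$$
Equivalently, branches evolve independently in time, with the node factors as transition rates.

Let $Z_N$ be the feature matrix, with its columns in uniformly random order. For features $u\ne v$, let $t(u,v)$ be the time of their most recent common ancestor, and put $t(u,u)=1$. The leaves of $\mathcal T_m$ are the columns of $Z_N$ with a one in the first $m$ rows. Our target is
$$V_m=\big(t(u,v)\big)_{u,v\text{ leaves of }\mathcal T_m},$$
which encodes the dated hierarchy over these features. Write $\|\cdot\|$ for the largest absolute entry of a matrix, or zero if it is empty. The main result is that, for fixed $\gamma\in(0,1)$,
$$\inf_{\hat V}\ \mathbb E\,\|\hat V(Z_N)-V_m\|\asymp\frac{\sqrt{\log(m+1)}}{\log N},\qquad 1\le m\le N^\gamma .$$

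Throughout, probabilities are taken under the model with fixed parameters, $N\ge2$, and $L=\log N$. Positive constants $c,C$ may change from line to line. They depend only on $\gamma$, on the parameters (uniformly over compact sets), and in Section 4 on the dimension of the diffusion. Note that $R_N\le CL$.

### 1.2 Related work

Heaukulani et al. (2014) infer the tree by Markov chain Monte Carlo. We know of no earlier result, positive or negative, on whether it can be recovered. Contraction rates are known for the phylogenetic Indian buffet process (Chen et al., 2016), where a tree over the objects is supplied, and for finite topic hierarchies (Chakraborty et al., 2024). Neither concerns node times.

The closest reconstruction results concern a fixed finite latent tree (e.g., Choi et al., 2011). In particular, identity (3) below is the basis of multicast loss tomography (Duffield et al., 2002). Such methods measure an edge by the probability of being lost along it, and converting this into time requires a clock, such as the constant loss rate of Nicholls and Gray (2008). When rates vary at random, the dates in a fixed phylogeny remain uncertain even with infinite data (Rannala and Yang, 2007). Losses in the beta diffusion tree are random, so we use the birth of new features as the clock. This resembles the estimation of arrival times in growing trees, for which Bäumler et al. (2026) iterate a centrality measure.

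Each stage of our estimator locates the endpoint of a sample observed with noise, a problem studied by Goldenshluger and Tsybakov (2004). Sharpening a threshold by composing tests along a tree is the amplification idea used by Valiant (1984), and our recursion is of the kind used by Pakes and Dekking (1991) to find regular subtrees of branching processes. The representation in Section 2 adapts the beta process construction of the Indian buffet process (Hjort, 1990; Thibaux and Jordan, 2007), and is a branching Lévy process (Bertoin and Mallein, 2019).

### 1.3 Outline of the article

In Section 2, we represent the model by a tree of feature frequencies and determine what overlaps reveal about it. In Section 3, we construct the estimator and prove the upper bound. In Section 4, we prove the matching lower bound and apply it to factor analysis. Section 5 treats the topology and the rate of replication, and Section 6 lists some remaining questions. Three technical lemmas are proved in the appendices.

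## 2 The tree of feature frequencies

### 2.1 A conditionally independent representation

Define measures on $(0,\infty)$ by
$$\Lambda(dy)=a(1-e^{-y})^{\theta_r-1}dy,\qquad \Pi(dy)=b\,e^{-\theta_sy}(1-e^{-y})^{-1}dy .$$
We construct a population of *lines*. A line $u$ has a birth time $t_u$ and a birth height $h_u$, both zero for the root line. Its *height* at time $t\in[t_u,1]$ is $h_u+\xi_u(t-t_u)$, where $\xi_u$ is a driftless subordinator with Lévy measure $\Pi$. Its final height is denoted by $x_u$.

The children of $u$ are the points $(t,y)$ of a Poisson process with intensity $dt\,\Lambda(dy)$ on $(t_u,1)\times(0,\infty)$. Such a child $v$ is born at time $t$, at a *displacement* $y_v=y$ above the current height of $u$. All these subordinators and Poisson processes are independent. We write $|u|$ for the generation of $u$, and call $u$ together with its descendants the *clade* of $u$.

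Given the lines, each object independently sends a particle along the root line. A particle survives a jump of size $y$ with probability $e^{-y}$, and sends a copy into a child of displacement $y$ with probability $e^{-y}$. Substituting $p=e^{-y}$, a given set of $k$ out of $n$ particles replicates at rate
$$\int_0^1p^k(1-p)^{n-k}\,ap^{-1}(1-p)^{\theta_r-1}dp=aB(k,\theta_r+n-k).$$
Substituting $p=1-e^{-y}$ gives the stopping rate $bB(k,\theta_s+n-k)$. The part visited by the first $N$ objects is therefore $\mathcal T_N$, and we identify each feature with its line.

We will often use the Mecke formula (Last and Penrose, 2017, Ch. 4): for a Poisson process $\pi$ with diffuse intensity $\mu$ and a function $\phi\ge0$,
$$\mathbb E\sum_{z\in\pi}\phi(z,\pi\setminus\{z\})=\int\mathbb E\phi(z,\pi)\,\mu(dz).$$
Because $h_u$ is at least the sum of the displacements in the ancestry of $u$, it gives
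$$\mathbb E\sum_u2^{|u|}e^{-qh_u}\le\sum_{n\ge0}\frac{(2aB(q,\theta_r))^n}{n!}\le e^{C/q},\qquad 0<q\le1. \tag{1}$$
The Laplace exponent of the subordinators is $b[\psi(\theta_s+q)-\psi(\theta_s)]$ for $q>-\theta_s$, where $\psi$ is the digamma function. Taking $q=-\theta_s/2$ and $q=1/z$ shows that
$$\mathbb Ee^{\theta_s\xi(1)/2}\le C,\qquad \mathbb P\{\xi(t)\le z\}\le Cz^{bt}\quad(0<z,t\le1). \tag{2}$$

Let $u_0,\dots,u_n=u$ be the ancestry of $u$. The *path to $u$* follows each $u_{i-1}$ until the birth of $u_i$, where it *turns* onto $u_i$, and finally follows $u$ to time $1$. Height is nondecreasing along a path. The paths to $u\ne v$ separate at a birth, at time $t(u,v)$. Let $X(u,v)$ be the height of the parent line at that birth. Given the lines, an object belongs to $u$ with probability $p_u=e^{-x_u}$, and to both $u$ and $v$ with probability
$$p_{uv}=p_up_v\,e^{X(u,v)}. \tag{3}$$

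### 2.2 Overlaps determine heights

In proving upper bounds we may assume that $N$ is large. Fix $m\le N^\gamma$ and put
$$\epsilon=(1-\gamma)/2,\qquad g=L^{2/3},\qquad \eta=N^{-\epsilon/20}.$$
Let $n_u$ count the objects in feature $u$, let $n_{uv}$ count those in both $u$ and $v$, and put $\hat x_u=\log(N/n_u)$. Join distinct features by a link of weight $\log(Nn_{uv}/(n_un_v))$ whenever $n_{uv}\ge N^{\epsilon/4}$. As in single-linkage clustering, let $\hat X(u,v)$ be the maximum, over chains of links from $u$ to $v$, of the smallest weight in the chain. It is $-\infty$ if there is no chain.

Call a line *low* if $h_u\le L$, and *large* if $x_u\le(1-\epsilon/2)L$. The following is proved in Appendix A.

**Lemma 1.** *There is an event $\mathcal E$ of probability at least $1-Ce^{-cg}$ on which the following hold.*

- *(E1) Every low line has $x_u-h_u\le g$ and, unless it is the root, $y_u>2\eta$.*
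- *(E2) Distinct low lines have $|x_u-x_v|>\eta$.*
- *(E3) Every feature with $n_u\ge N^{\epsilon/4}$ has $|\hat x_u-x_u|\le\eta/4$, and every large line is such a feature. Distinct large lines have $|\hat X(u,v)-X(u,v)|\le\eta/4$.*
- *(E4) Every leaf of $\mathcal T_m$ has $x_u\le(1-\epsilon)L$.*

We next use $\hat X$ to find the lines born on a given path. The *leader* of a line is the member of its clade with the least final height. Ties have probability zero. We say that a feature $v$ *hangs from* $u$ if
$$\hat X(v,w)\le\hat X(v,u)+\eta\quad\text{for every feature }w\text{ with }n_w>n_v .$$
There is one ambiguity. When a path turns away from a line, that line stays at almost the same height for a while. The *overshoot* of the turn is the stretch of that line, starting at the turn, over which its subordinator increases by at most $2\eta$.

**Lemma 2.** *On $\mathcal E$, let $u,v$ be large lines with $x_v\ge x_u+5g$. If $v$ is the leader of a line born on the path to $u$, then $v$ hangs from $u$. If $v$ hangs from $u$, then $v$ is the leader of a line born on that path or on one of its overshoots.*

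**Proof.** By (E2) and (E3), $n_w>n_v$ is equivalent to $x_w<x_v$. In the first case, every such $w$ lies outside the clade led by $v$, and $X(v,u)$ is the height at which that clade is attached. Hence $X(v,w)\le X(v,u)$, and $v$ hangs from $u$.

In the second case, $X(v,w)\le X(v,u)+2\eta$ whenever $x_w<x_v$. Every line in the ancestry of $u$ has final height at most $x_u+g<x_v$. Let $u_i$ be the last of them that is an ancestor of $v$, and let $f$ be its child whose clade contains $v$. Taking $w=u_i$ shows that $f$ is born on the path or on an overshoot. Every other $w$ in the clade of $f$ has $X(v,w)\ge h_f>X(v,u)+2\eta$ by (E1), and so $x_w>x_v$. ∎

## 3 Dating the nodes

### 3.1 A nested sequence of threshold tests

To gain some intuition, follow a path from a node at time $t$ to a leaf, and count the side branches whose leaders have heights in a window of length $\ell\asymp L$. The count is roughly Poisson with mean $a\ell(1-t)$, which dates the node to within $L^{-1/2}$.

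The side branches can themselves be dated, however. If their dates are accurate to within $\sigma$, we need only count the earliest $L\sigma$ or so of them, and the error falls to $\sqrt{\sigma/L}$. The fixed point of this improvement is $\sigma=1/L$. The main task is to keep the bias accumulated over all stages at the same order.

Put $\ell=\epsilon L/5$. For $0\le j\le\log_2L$, let $I_j$ be an interval of length $\ell2^{-j}$, where $I_0$ begins at $(1-\epsilon)L+6g$ and each later interval begins $6g$ above the end of the previous one. All of them lie below $(1-\epsilon/2)L-1$. A feature $u$ is in *band $j$* if $\hat x_u\in I_j$. Its *successors* are the features $v$ in band $j+1$ that hang from $u$ and satisfy $\hat X(u,v)\ge\hat x_u-2g$.

Every positive integer $n\le L^2$ has a unique expansion
$$n=\sum_{j=0}^Jd_j4^j,\qquad d_j\in\{1,2,3,4\},$$
and $J\le\log_2L$. Put $k_j=d_j2^j$, and define *test $n$* as follows:

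1. Every feature in band $J$ passes.
2. For $j=J,\dots,1$, a feature in band $j-1$ passes if at least $k_j$ of its successors pass.
3. A set of features in band $0$ passes if at least $k_0$ of its members pass.

The *score* of a set is the largest $n\le L^2$ for which it passes, or zero if there is none.

Let $S_*$ be the score of the features in band $0$ that hang from the feature with the most objects. For $u\ne v$, let $S_{uv}$ be the score of the features $w$ in band $0$ that hang from $u$ with $\hat X(w,u)>\hat X(u,v)+\eta$, or that satisfy the same condition with $u$ and $v$ exchanged. The estimator $\hat V_m$ has unit diagonal and entries
$$\hat t(u,v)=(1-S_{uv}/S_*)^+,$$
taken to be zero if $S_*=0$. It depends only on $Z_N$ and $\gamma$.

**Theorem 3 (recovery of the node times).** *For $1\le m\le N^\gamma$ and $x\ge0$,*
$$\mathbb P\Big\{\|\hat V_m-V_m\|>\frac{C\sqrt{\log(m+1)}+x}{\log N}\Big\}\le Ce^{-cx}+Ce^{-c(\log N)^{2/3}}.$$
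*In particular, $\mathbb E\|\hat V_m-V_m\|\le C\sqrt{\log(m+1)}/\log N$.*

Letting $N\to\infty$, the feature allocation of all the objects almost surely determines the time of the common ancestor of every pair of features.

### 3.2 The tests are bracketed by branching processes

For the rest of this section and in Appendix B, we replace each $\xi_u$ by $\min(\xi_u,g)$ in the definition of heights. The genealogy, displacements, overshoots and data are left as they are. Heights can only decrease, and (1) still holds. On $\mathcal E$, induction along ancestries shows that the low lines and their heights are unchanged.

Let $I_j^+$ and $I_j^-$ be $I_j$ lengthened and shortened, respectively, by $\eta$ at each end. For a line $f$, let $P^-(f)$ be the path to its leader after time $t_f$, and let $P^+(f)$ also include the overshoots of the turns after $t_f$.

For either sign, say that $f$ is in band $j$ if the final height of its leader lies in $I_j^\pm$. Its successors are the lines in band $j+1$ born on $P^\pm(f)$. Distinct successors have disjoint clades. We run the same tests on these lines.

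To define scores $S_{uv}^\pm$ when $x_u,x_v\le(1-\epsilon)L$, we start from the lines in band $0$ born after time $t(u,v)$ on the following sets:

- for the sign $-$, the path to whichever of $u,v$ takes the divergent branch at time $t(u,v)$;
- for the sign $+$, all lines in the ancestries of $u$ and $v$, of which there are at most $2^{|u|+|v|}$.

We define $S_*^\pm$ in the same way, using time $0$ and the path and ancestry of the leader of the root.

Every line used in these tests has displacement greater than $3g$. Indeed, a leader ends at most $g$ above the birth height of its line, the ancestry of any $u$ stays below $x_u+g$, and the gaps have length at least $6g-2\eta$.

We claim that on $\mathcal E$,
$$S_{uv}^-\le S_{uv}\le S_{uv}^+,\qquad S_*^-\le S_*\le S_*^+. \tag{4}$$
Let $u$ be the leader of a line $f$ with $y_f>3g$. Then $X(u,v)\ge x_u-g$ if $v$ is in the clade of $f$, and $X(u,v)<x_u-3g$ otherwise. The condition $\hat X(u,v)\ge\hat x_u-2g$ therefore selects exactly the members of that clade.

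By Lemma 2, the leader of every $-$ successor of $f$ is a successor of $u$, and every successor of $u$ is the leader of a $+$ successor of $f$. The same inclusions hold for the starting sets. There, $\hat X(w,u)>\hat X(u,v)+\eta$ implies $t(w,u)>t(u,v)$, and the converse holds on the divergent side by (E1). Downward induction on the band gives (4).

### 3.3 The thresholds are sharp

Put $A=a\ell$ and $A^\pm=(1\pm1/L)A$, and define the rescaled ages $s^\pm(t)=A^\pm(1-t)$. The density of $\Lambda$ is $a(1+O(e^{-y}))$ as $y\to\infty$, and $\ell2^{-j}\ge c$. Hence every translate $I\subset(3g,\infty)$ of $I_j^\pm$ satisfies
$$A^-2^{-j}\le\Lambda(I)\le A^+2^{-j}. \tag{5}$$
The effect of the overshoots is controlled by the next lemma, proved in Appendix B.

**Lemma 4.** *Let $f$ be a line born at time $t$, and let $\nu$ be the number of turns of $P^-(f)$. Then $\mathbb E2^\nu\le C$. Let $F:[0,\infty)\to[0,1]$ be nondecreasing, put $x=\int_0^{s^+(t)}F$, and let $\Delta$ be the integral of $A^+F(s^+(t'))\,dt'$ over $P^+(f)\setminus P^-(f)$. There are constants $\beta,C_0>0$, not depending on $N$, $t$ or $F$, such that*
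$$\mathbb Ee^{\beta\Delta}\le1+C_0\min(1,x/L),\qquad \mathbb E\Delta^8\le C_0x^8. \tag{6}$$

Fix a test $n$. Let $\Gamma_j$ be gamma distributed with shape $k_j$ and scale $2^j$, so that its mean is $\delta_j=d_j4^j$. A Poisson variable with mean $2^{-j}z$ is at least $k_j$ with probability $\mathbb P\{\Gamma_j\le z\}$.

Let $H_j(x)$ be the supremum of $\mathbb P\{\Gamma_j\le x+\Delta\}$ over all $\Delta\ge0$ that are independent of $\Gamma_j$ and satisfy (6). Starting from $F_J^\pm=1$, define nondecreasing functions on $[0,\infty)$ by
$$\Phi_j^\pm(s)=\int_0^sF_j^\pm,\qquad F_{j-1}^-(s)=\mathbb P\{\Gamma_j\le\Phi_j^-(s)\},\qquad F_{j-1}^+(s)=H_j(\Phi_j^+(s)).$$
The next lemma, proved in Appendix C, says that the threshold lies within a bounded distance of $n$, however many stages are used.

**Lemma 5.** *We have $\Phi_0^-(s)\ge s-n$ for all $s\ge0$, and $\Phi_0^+(s)\le Ce^{-c(n-s)}$ for $0\le s\le\min(n,2A)$.*

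**Proof (of Theorem 3).**

**(i) Probability that a line passes.** The *family* of $f$ consists of $f$ and the descendants reached through displacements of at most $g$, recorded with their birth times, subordinators, and heights relative to $h_f$. All other members of the clade lie above $h_f+g\ge x_f$. The family therefore determines the leader, its final height $h_f+M_f$, and the sets $P^\pm(f)$. Given $t_f$, the law of the family does not depend on $h_f$.

Consider the probability that a line $f$ in band $j$ passes, given $t_f=t$, $h_f$ and its family. We claim the following:

- For the sign $-$, it is at least $F_j^-(s^-(t))$.
- For the sign $+$, it is at most a function of $t$ and the family alone, whose mean under the unconditioned law of the family is at most $F_j^+(s^+(t))$.

This is trivial for $j=J$. Assume it for band $j$, and let $f$ be in band $j-1$. Given its family, the births on $P^\pm(f)$ with displacement greater than $g$, marked by their clades, form a Poisson process. The number of successors that pass is therefore Poisson.

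To bound its mean, fix the birth point and the family of a candidate $f'$, and integrate first over its displacement. Membership in band $j$ confines the displacement to a translate of $I_j^\pm$, and (5) applies whatever the value of $M_{f'}$. Next average over the family and integrate along $P^\pm(f)$. The mean is at least $2^{-j}\Phi_j^-(s^-(t))$ for the sign $-$. For the sign $+$ it is at most $2^{-j}(\Phi_j^+(s^+(t))+\Delta)$, where $\Delta$ is as in Lemma 4 with $F=F_j^+$. Since $\Delta$ depends only on $t$ and the family of $f$, the claim follows.

**(ii) Accuracy of one score.** Let $\mathcal G$ be generated by the lines with $h_u\le(1-\epsilon)L$ and their subordinators. Given $\mathcal G$, the remaining births on these lines are Poisson with independent clades, so the computation in (i) applies to the starting sets. Fix $u\ne v$ with $x_u,x_v\le(1-\epsilon)L$. Put $t=t(u,v)$ and $s=A(1-t)$, and note that $|s^\pm(t)-s|\le C$.

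For the sign $-$, Lemma 5 and $k_0\le4$ show that test $n$ fails with conditional probability at most
$$\mathbb P\{\Gamma_0>s^-(t)-n\}\le Ce^{-(s-n)/2}.$$
We apply this with $n=\lceil s-x\rceil$ when $s>x$.

For the sign $+$, passing requires at least one passing line in band $0$. For $n\ge s^+(t)$, this has conditional probability at most
$$2^{|u|+|v|}\Phi_0^+(s^+(t))\le C2^{|u|+|v|}e^{-c(n-s)}.$$
We sum this over $n>s+x$, assuming as we may that $x$ exceeds a constant. The event $\mathcal B_{uv}=\{S_{uv}^-<s-x\}\cup\{S_{uv}^+>s+x\}$ thus satisfies
$$\mathbb P\{\mathcal B_{uv}\mid\mathcal G\}\le C2^{|u|+|v|}e^{-cx}. \tag{7}$$
The same argument, with (4) and the bound $\mathbb E2^\nu\le C$ for the root, gives
$$\mathbb P\big(\{|S_*-A|>x\}\cap\mathcal E\big)\le Ce^{-cx}. \tag{8}$$

**(iii) Accuracy of all scores.** Let $q=1/(3\sqrt{\log(m+1)})<1/2$ and $Q=\sum2^{|u|}e^{-qh_u}$, summed over the lines with $x_u\le(1-\epsilon)L$. The events $\mathcal B_{uv}$ do not involve the particles. Given all the lines, $u$ and $v$ are both leaves of $\mathcal T_m$ with probability at most
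$$\min(1,me^{-h_u},me^{-h_v})\le m^{2q}e^{-q(h_u+h_v)}.$$
By (7), the probability given $\mathcal G$ that $\mathcal B_{uv}$ occurs for some such pair of leaves is at most
$$\min(1,Cm^{2q}Q^2e^{-cx})\le Cm^qQe^{-cx/2}.$$
By (1), the expectation of this bound is at most $C\exp(C\sqrt{\log(m+1)}-cx/2)$.

On $\mathcal E$, outside this event and the event in (8), we have $|S_*-A|\le x$ and $|S_{uv}-A(1-t(u,v))|\le x$ for all distinct leaves of $\mathcal T_m$. If $x\le A/2$, division gives $\|\hat V_m-V_m\|\le4x/A$, and otherwise this bound is trivial. Since $A\asymp L$, the tail bound follows. The bound on the expectation follows because the error is at most one. ∎

## 4 Application: limits on hierarchical factor analysis

In the factor analysis model of Heaukulani et al. (2014), the particles follow Brownian motions in $\mathbb R^D$ with variance $\sigma_X^2$. The leaf locations are the factor loadings, and the data are $Z_N$ times the loading matrix, plus independent noise. One might hope that the loadings would sharpen the node times. We show that they do not improve the rate.

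The *skeleton* of $\mathcal T_N$ is the tree with all its nodes, branch labels and particle paths, but with the times erased.

**Theorem 6 (optimality).** *Let $1\le m\le N$. Let $\tilde V$ be any estimator based on the parameters, the skeleton of $\mathcal T_N$, the locations of all its nodes, and independent randomness. Then*
$$\mathbb P\Big\{\|\tilde V-V_m\|\ge c\,\frac{\sqrt{\log(m+1)}}{\log N}\Big\}\ge c.$$

This covers every estimator based on $Z_N$ or on the factor analysis data. It also applies to a posterior sample of $V_m$ given $Z_N$ and the parameters. Such a sample has the same joint law with $Z_N$ as the truth, so by Theorems 3 and 6 its expected error has exactly the optimal order.

The proof uses the following observation. Condition on the tree of the first object, and fix segments of its branches with total length $l$. Then
$$\mathbb P\{\text{the other objects create no node on these segments}\}\ge e^{-lR_N}. \tag{9}$$
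Indeed, the $i$-th further particle to cross a segment without nodes creates one at rate $R_{i+1}-R_i$. Assign independent exponential clocks with these rates to each segment in advance. It suffices that none of them rings within its segment.

**Proof.** Let $\mathcal N$ be the set of most recent common ancestors of pairs of distinct leaves of $\mathcal T_m$. It is determined by the skeleton, and $\tilde V$ supplies an estimate of the time of each of its nodes. Call such a node *$\rho$-isolated* if its three incident branches in $\mathcal T_N$ all have length at least $\rho$.

**(i) Isolated nodes cannot be dated.** We show that
$$\mathbb P\{\|\tilde V-V_m\|\ge\rho/4\}\ge c\,\mathbb P\{\mathcal N\text{ contains a }\rho\text{-isolated node}\}. \tag{10}$$
Call an isolated node *good* if, on each incident branch, the squared Brownian increment is at most $\sigma_X^2$ times the length. Given $\mathcal T_N$, an isolated node is good with a fixed positive probability. At the cost of a factor of two, we may restrict $\mathcal N$ to nodes whose depth has a fixed parity, so that no two are adjacent.

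Condition on the inputs of the estimator and on the times of all other nodes. The remaining times are independent. The parent branch and the original branch of a replicate node carry the same particles, so each time has a density $p(t)$ proportional to $e^{R_kt}$ times three Gaussian factors. Here $k$ is the number of particles on the divergent branch.

If the value $t$ makes the node good, then
$$p(t+\rho/2)\ge(2/3)^{D/2}e^{-1}p(t),$$
because the parent branch grows by a factor of at most $3/2$ and each child branch keeps at least half its length. An estimate cannot be at distance less than $\rho/4$ from both $t$ and $t+\rho/2$. So if node $i$ is good with conditional probability $\pi_i$, its error is at least $\rho/4$ with conditional probability at least $c\pi_i$, where $c\le1$. Now (10) follows from
$$1-\prod_i(1-c\pi_i)\ge c\Big(1-\prod_i(1-\pi_i)\Big).$$

**(ii) There are many branches at time $1/2$.** We show that, with probability at least $c$, at least $c\exp(c_1\sqrt{\log(m+1)})$ branches at time $1/2$ carry one of the first $m$ objects, for a constant $c_1>0$. For bounded $m$, it suffices that the first particle does not stop.

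For large $m$, put $n=\lfloor\sqrt{a\log m}/4\rfloor$ and $y=(\log m)/(2n+1)$. Keep the root line if $\xi(1)\le y$. For $1\le i\le n$, keep a line of generation $i$ if its parent is kept, it is born in $((i-1)/(2n),i/(2n)]$, and both its displacement and its $\xi(1)$ are at most $y$.

The kept lines form a Galton–Watson process with Poisson offspring of mean $\Lambda((0,y])\mathbb P\{\xi(1)\le y\}/(2n)$. This tends to $4$ as $m\to\infty$, so we may assume it is at least $2$. By the Paley–Zygmund inequality, generation $n$ then has at least $2^{n-1}$ members with probability at least $c$.

Each member has height at most $\log m$, and so carries one of the first $m$ objects at time $1/2$ with probability at least $1-e^{-1}$. By Markov's inequality applied to those that do not, at least half of them do so with probability at least $1-2/e$.

**(iii) One of these branches has an isolated node.** Put $\rho=c_2\sqrt{\log(m+1)}/L$, with $c_2$ so small that $\rho\le1/10$ and $3\rho R_N\le c_1\sqrt{\log(m+1)}$. Given $\mathcal T_N$ up to time $1/2$, the branches in (ii) evolve independently. On each of them, exchangeability lets us generate a particle with label at most $m$ first.

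With probability at least $c$, this particle and its copies never stop and replicate exactly once, at a time in $[0.6,0.9]$. The resulting node is in $\mathcal N$, and by (9) it is $\rho$-isolated with probability at least $e^{-3\rho R_N}$. Hence $\mathcal N$ contains a $\rho$-isolated node with probability at least $c$, and (10) completes the proof. ∎

## 5 Inferring the topology and the rate of replication

The *topology* of $V_m$ is the set of triples of distinct leaves with $t(u,v)>t(u,w)$. For a fixed latent tree with nondegenerate edges, the probability of misidentifying the topology decays exponentially in the sample size. Under the beta diffusion tree it decays only logarithmically.

**Theorem 7.**

*(i) For $1\le m\le N^\gamma$, the smallest probability of misidentifying the topology of $V_m$ from $Z_N$ lies between $c/\log N$ and $Cm/\log N$.*

*(ii) The estimator $\hat a=S_*/\ell$ of $a=\lambda_r\theta_r$ satisfies $\mathbb E|\hat a-a|\le C/\log N$. Every estimator based on the skeleton has risk at least $c/\log N$, either at the given parameters or at those obtained by multiplying $\lambda_r$ and $\lambda_s$ by $1+1/\log N$.*

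**Proof.**

**(i) The topology.** Report the triples with $\hat X(u,v)>\hat X(u,w)+\eta$. On $\mathcal E$ no false triple is reported, and a true triple is missed only if $X(u,v)-X(u,w)\le2\eta$. By (E1), the two separations are then births on the same line $f$, and each of the two children is visited by one of the first $m$ objects.

Given the lines, children with displacements $y,y'$ are both visited with probability at most $me^{-h_f-(y+y')/2}$. By the Mecke formula, (1) and (2), the expected number of such pairs of births is at most
$$m\,\mathbb E\Big[\sum_fe^{-h_f}\Big]\,\big(aB(\tfrac12,\theta_r)\big)^2\int_0^1\mathbb P\{\xi(t)\le2\eta\}\,dt\le Cm/L .$$
Adding $\mathbb P(\mathcal E^c)$ gives the upper bound.

For the lower bound, consider the following event. The particles of the first object never stop and replicate exactly twice, both times on the root line, at times $t<t'<t+1/L$. Moreover, neither branch leaving the first of these nodes has a node before $t'$. By (9), this event has probability at least $c/L$.

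Exchange the divergent subtrees at the two nodes, keeping all node times. This is an involution of the event that preserves $Z_N$ and changes the topology. It preserves the node factors of the density, and changes the product of the branch factors by a factor between $e^{-R_N/L}$ and $e^{R_N/L}$. Any estimator errs on at least one tree of each exchanged pair, and so errs with probability at least $c/L$.

**(ii) The rate of replication.** The upper bound follows from (8), Lemma 1 and $S_*\le L^2$.

For the lower bound, let $\mathbb P'$ be the law under the modified parameters, for which $a'=a+a/L$. Its skeleton is that of the original process run for time $1+1/L$. With probability $e^{-R_N/L}\ge c$, nothing happens during the first $1/L$ units of time. Thus $\mathbb P'\ge c\,\mathbb P$ as laws on skeletons, and every estimator $\tilde a$ satisfies
$$\mathbb E|\tilde a-a|+\mathbb E'|\tilde a-a'|\ge c\,\mathbb E\big[|\tilde a-a|+|\tilde a-a'|\big]\ge ca/L .\qquad ∎$$

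## 6 Conclusion and future work

The dated hierarchy of a beta diffusion tree is determined by its feature allocation, even when the parameters are unknown. The optimal error is of order $1/\log N$ for the features of a fixed number of objects, and of order $1/\sqrt{\log N}$ for the features of $N^\gamma$ objects. The lower bounds hold for every inference procedure, so closely spaced nodes in an inferred tree should be interpreted with care even on large data sets.

Several questions remain. We have not identified sharp constants, and our estimator requires very large $N$ before its bands fit into the observable range. Theorem 3 also assumes that $Z_N$ is observed. When only the factor analysis data are available, the lower bound still applies, but we do not know whether it is attained.

## Appendix A. Proof of Lemma 1

Taking $q=L^{-1/2}$ in (1), the expected number of low lines is at most $e^{C\sqrt L}$. We may therefore restrict to the event that there are at most $e^g$ of them. Put
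$$\omega=\sup_{z\ge0}\Lambda((z,z+2\eta])\le C\eta^{\min(\theta_r,1)}.$$

**(E1).** By (2), the expected number of violations is at most $e^{C\sqrt L}(Ce^{-\theta_sg/2}+\omega)$.

**(E2).** Label a violating pair so that $u$ is not in the clade of $v$. After that clade is deleted, at most $e^g$ low lines remain, and they include $u$ and the parent of $v$. Given these two lines, $t_v$ and $\xi_v$, the displacement $y_v$ is confined to an interval of length $2\eta$. The Mecke formula bounds the probability by $e^{2g}\omega$.

**(E3).** Put $r=N^{\epsilon/4}$. Given the lines, $n_{uv}$ is binomial with parameters $N$ and $p_{uv}$, where $n_{uu}=n_u$ and $p_{uu}=p_u$. By Chernoff's bound, outside an event of probability $Ce^{2g}\exp(-cN^{\epsilon/36})$, every pair of low lines satisfies
$$\Big|\frac{n_{uv}}{Np_{uv}}-1\Big|\le N^{-\epsilon/9}\ \text{ if }Np_{uv}\ge r/2,\qquad n_{uv}<r\ \text{ otherwise}.$$
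A line that is not low has $Np_u\le1$, and so has $n_u\ge r$ with probability at most $Np_u/\lceil r\rceil!$. By (1), the expected sum of these probabilities is at most $CN/\lceil r\rceil!$.

Outside these events, every large line has $n_u\ge r$, and every $\hat x_u$ with $n_u\ge r$ is accurate to within $\eta/4$. By (3), so is every link weight. The inequality $X(u,v)\ge\min(X(u,w),X(w,v))$ now gives $\hat X\le X+\eta/4$.

For the reverse bound, join large lines $u,v$ by the chain of parents and children through their last common ancestral line. Each consecutive pair $f,f'$ has $X(f,f')\ge X(u,v)$. By (E1) it also has $Np_{ff'}\ge N^{\epsilon/2}e^{-2g}\ge2r$, and so is linked.

**(E4).** By (1), the expected number of violations is at most
$$m\,\mathbb E\sum_up_u1\{p_u<N^{\epsilon-1}\}\le N^{1-2\epsilon-(1-\epsilon)^2}\,\mathbb E\sum_up_u^\epsilon\le CN^{-\epsilon^2}.$$
Each exceptional probability above is at most $Ce^{-cg}$. ∎

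## Appendix B. Proof of Lemma 4

Let $f=u_0,\dots,u_\nu$ be the chain from $f$ to its leader. Let $t_1<\dots<t_\nu$ be the times of its turns, let $T_1,\dots,T_\nu$ be the durations of the overshoots, and put $T=\sum_iT_i$. We first show that there is a constant $\beta_0>0$ such that, for every measurable $\phi\ge0$,
$$\mathbb E\big[2^\nu e^{\beta_0LT}\phi(t_1);\ \nu\ge1\big]\le C\int_t^1\phi. \tag{11}$$

The leader ends no higher than $f$, so the displacements $y_i$ along the chain sum to at most $\xi_f(1)$. With $q=\theta_s/4$, we may therefore insert the factor $\exp(q\xi_f(1)-q\sum_iy_i)\ge1$. We then sum over all chains of descendants of $f$ and apply the Mecke formula.

For fixed turning times, the $T_i$ depend on distinct subordinators, and (2) gives $\mathbb P\{T_i>z\}\le Ce^{-cLz}$. Hence $\mathbb Ee^{2\beta_0LT_i}\le C$ for small $\beta_0$. Only $T_1$ depends on $\xi_f$, and $\mathbb Ee^{q\xi_f(1)+\beta_0LT_1}\le C$ by (2) and the Cauchy–Schwarz inequality. Each displacement integrates to $aB(q,\theta_r)$. The chains with $k$ turns thus contribute at most
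$$\frac{C^k}{(k-1)!}\int_t^1\phi,$$
and summing over $k$ proves (11).

Taking $\phi=1$ gives $\mathbb E2^\nu\le C$. Each overshoot contributes at most $x$ to $\Delta$, so $\Delta\le\nu x$, which gives the second bound in (6).

All overshoots occur after $t_1$, so also $\Delta\le A^+TF(s^+(t_1))$. Choose $\beta$ with $\beta A^+\le\beta_0L$. Since $F\le1$, convexity gives $e^{\beta\Delta}-1\le F(s^+(t_1))e^{\beta_0LT}$ on $\{\nu\ge1\}$. The first bound in (6) follows from (11), because $\int_t^1F(s^+(t'))\,dt'\le\min(1,x/A^+)$. ∎

## Appendix C. Proof of Lemma 5

For the first assertion, put $\sigma_j=\sum_{i>j}\delta_i$. The bound $\Phi_j^-(s)\ge s-\sigma_j$ holds for $j=J$. If it holds for $j$, then
$$\Phi_{j-1}^-(s)\ge\int_0^s\mathbb P\{\Gamma_j+\sigma_j\le z\}\,dz=\mathbb E(s-\sigma_j-\Gamma_j)^+\ge s-\sigma_{j-1}.$$
The assertion follows because $\sigma_0\le n$.

For the second assertion, put $w_j=4^j/2$ and
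$$\Psi_j(z)=\min\big\{\max(z,w_j),\ w_je^{1+z/w_j}\big\},\qquad z\in\mathbb R.$$
We show that, for all $j$ at least a large constant $j_0$,
$$\int_{-\infty}^{x+\delta_j-e_j}H_j(\Psi_j(z))\,dz\le\Psi_{j-1}(x),\qquad x\in\mathbb R, \tag{12}$$
where
$$e_j=C\big(4^je^{-c2^j}+\min(1,2^j/\sqrt L)\big).$$
Drop the index $j$ from $H,\Psi,\Gamma,k,\delta,w$, and write $G=H\circ\Psi$ and $w'=w/4$. Note that $2w\le\delta\le8w$ and $2^j\le k\le\delta$.

**(i) The far left tail.** Let $x\le w$ and let $\Delta$ satisfy (6). Then
$$\mathbb P\{\Gamma\le x+\Delta\}\le\mathbb P\{\Gamma\le3\delta/4\}+\mathbb P\{\Delta\ge\delta/4\}\le Ce^{-ck}.$$
For $k\ge16$ we have $\mathbb E\Gamma^{-8}\le(2/\delta)^8$, so the same probability is also at most $\mathbb E(x+\Delta)^8\,\mathbb E\Gamma^{-8}\le C(x/w)^8$. Taking the geometric mean gives $H(x)\le Ce^{-ck}(x/w)^4$. Consequently,
$$G(z)\le Ce^{-ck}e^{z/w'},\qquad z\le w. \tag{13}$$

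**(ii) The exponential bound.** We claim that $G(z)\le e^{1+(z-\delta)/w'}$ for all $z$. For $z\le w$, this follows from (13) when $j_0$ is large, since $\delta\le32w'$. For $z>w$ we have $\Psi(z)=z$, and
$$\mathbb P\{\Gamma\le z+\Delta\}\le e^{(z-\delta)/w'}\,\mathbb Ee^{(\delta-\Gamma)/w'}\,\mathbb Ee^{\Delta/w'}\le e^{(z-\delta)/w'}\,e^{512/k}\,(1+C_0)^{1/(\beta w')}.$$
Here we used $\mathbb Ee^{\lambda(\delta-\Gamma)}\le e^{\lambda^2\delta^2/(2k)}$ for $\lambda\ge0$, and Jensen's inequality. The last two factors have product at most $e$ when $j_0$ is large. Integrating the claim bounds the left side of (12) by $w'e^{1+x/w'}$.

**(iii) The linear bound.** Put $z_0=\delta+w'/2\le9w$ and $\kappa=C_0\min(1,9w/L)$. By Markov's inequality, every $\Delta$ satisfying (6) for some $x\le z_0$ is stochastically dominated by a variable $\bar\Delta$, independent of $\Gamma$, with
$$\mathbb P\{\bar\Delta>r\}=\min\{1,\kappa/(e^{\beta r}-1)\}.$$
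Using $\min(1,y)\le\sqrt y$, we get $\mathbb E\bar\Delta\le C\sqrt\kappa$. Together with (13), this gives
$$\int_{-\infty}^{z_0}G\le Cwe^{-ck}+\mathbb E(z_0+\bar\Delta-\Gamma)^+\le Cwe^{-ck}+\frac{w'}2+\mathbb E(\Gamma-z_0)^++C\sqrt\kappa .$$
Since $z_0\ge(1+1/64)\delta$, Chernoff's bound gives $\mathbb E(\Gamma-z_0)^+\le Cwe^{-ck}$. The right side is therefore at most $w'/2+e_j$, for suitable constants in the definition of $e_j$.

The $e_j$ are bounded, so $e_j\le w'/2$ when $j_0$ is large. For $x\ge w'$ we then have $x+\delta-e_j\ge z_0$. Because $G\le1$, the left side of (12) is at most
$$w'/2+e_j+(x+\delta-e_j-z_0)=x.$$
By monotonicity it is at most $\max(x,w')$ for every $x$. With (ii), this proves (12).

**(iv) The accumulated bias.** If $J<j_0$, then $n$ is bounded and the assertion follows from $\Phi_0^+(s)\le s\le n$.

Otherwise, extend $\Phi_j^+$ by zero to negative arguments, and put $\mu_J=0$ and $\mu_{j-1}=\mu_j+\delta_j-e_j$. We have $\Phi_J^+(z)=z^+\le\Psi_J(z)$. By (12) and induction, $\Phi_j^+(\mu_j+z)\le\Psi_j(z)$ for $j=J,\dots,j_0-1$. Since $4^J\le n$ and $s\le\min(n,CL)$,
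$$n-\mu_{j_0-1}\le C+\sum_{j\le J}e_j\le C\big(1+\sqrt{n/L}\big)\le C+(n-s)/2 .$$
The exponential term in $\Psi_{j_0-1}$ now gives $\Phi_{j_0-1}^+(s)\le Ce^{-c(n-s)}$.

Finally, $\mathbb P\{\Gamma_j\le z\}\le z$ and (6) imply that $H_j(x)\le Cx$ for every $j$. Hence $\Phi_{j-1}^+(s)\le C\int_0^s\Phi_j^+$, and each of the remaining $j_0-1$ steps changes only the constant $C$. ∎
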